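\documentclass[review]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\def\qed{\hfill $\blacksquare$}
\newtheorem{Property}{Property}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\def\Q{{\mathcal Q}}

\begin{document}
\begin{frontmatter}

\title{The capacity error function of non-binary unidirectional channels with $k$-time feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On the $q$-ary unidirectional channel an error changes a symbol by one, and all errors in a block have the same unknown sign. At most a fraction $\tau$ of the symbols is in error. We ask how often the sender has to look at the feedback in order to make up for not knowing the sign.

For $q\geq 3$ we determine the capacity error function when noiseless feedback is used $k$ times, for every $k\geq1$ and every $\tau$. If the sign is known, one use is as good as complete feedback. If it is unknown, no bounded number of uses is enough, provided that $\tau>0$ and that the capacity with complete feedback exceeds the zero error capacity. For even $q$ this covers all $0<\tau<1$. In this range every additional use strictly increases the capacity, and the loss against complete feedback is of exact order $\rho^{-k}$, with a constant $\rho=\rho(q,\tau)>1$ that we determine.
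\end{abstract}

\begin{keyword}
error-correcting codes, unidirectional errors, limited feedback, multistage coding
\end{keyword}

\end{frontmatter}

\section{Introduction}

Suppose that a sender does not know which of two memoryless channels he is facing. One use of feedback solves his problem at no cost in rate: he transmits a short training sequence and then codes for the channel that he has identified (see~\cite{SP09}). Training fails in the combinatorial model, where every pattern of at most $\tau n$ errors in a block of length $n$ must be corrected. The channel may leave the training sequence untouched.

The unidirectional channel is a basic example of this situation. In each block it acts either as the generalized Z-channel, which may lower a symbol by one, or as its mirror image, which may raise a symbol by one. Deppe, Lebedev and Maringer~\cite{DLM} gave bounds on its capacity error function with complete feedback, which meet for odd $q$ and $\tau\geq1/2$. They observed that their rubber strategy has the same rate on the unidirectional channel as on its two components, because the sender can wait for the first error and then adapt to its sign. To do so he watches the feedback after every symbol. We ask what is lost if he may look only $k$ times.

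For a fixed number of errors, one use of feedback is known to be very effective. Bassalygo~\cite{B05} attained the asymptotic Hamming bound with it, and Dumitriu and Spencer~\cite{DS05} treated arbitrary sets of permitted errors. Ellis and Nyman~\cite{EN09}, prompted by a question of Linial about a Z-channel of unknown orientation, obtained asymptotically perfect two-stage codes for a class of channels that includes unidirectional errors. For a fraction of errors, Deppe and Lebedev~\cite{DL} determined the capacity error function of wraparound channels, and Deppe, Lebedev, Maringer and Polyanskii~\cite{DLMP} improved the bounds for the binary Z-channel. For binary channels it is also known that limiting the number of stages can reduce the largest correctable fraction of errors, see~\cite{LLP} for the Z-channel and~\cite{GGZ} for the symmetric channel. Those channels have zero error capacity $0$. The effect studied here has a different cause, since it is absent for each of the two components.

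Let $q\geq3$. We determine the capacity error function of the unidirectional channel with $k$-time feedback for all $k\geq1$ and all $\tau$ (Corollary~\ref{cor:capacity}). Let $\tau_q$ be the point at which the capacity with complete feedback reaches the zero error capacity; $\tau_q=1$ for even $q$. For $0<\tau<\tau_q$ we prove that the loss against complete feedback is of exact order $\rho^{-k}$ (Theorem~\ref{th:gap}) and that the capacities increase strictly with $k$ (Theorem~\ref{th:strict}). On each component the loss is zero already for $k=1$. For even $q$ and $1/2\leq\tau<1$, one use of feedback gains nothing on the unidirectional channel, whereas two uses do (Corollary~\ref{cor:even}).

Several of our tools are known. Reducing the messages to a list and resolving the list by feedback goes back to Shannon~\cite{S56} and Ahlswede~\cite{A73}. Max-min mutual informations are the familiar rates of list codes~\cite{SG12}. Words of constant sum are used to reveal errors in~\cite{AAKT,DLMP,LLP}, and geometrically growing stages occur in batched statistical problems~\cite{PRCS}. The main obstacle to an exact formula is the last stage, which is a code without feedback and whose best rate is unknown in general. We avoid it by showing that this stage cannot profit from knowing the sign.

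\section{Q-ary codes with $k$-time feedback}

Throughout, $q\geq3$, $\Q=\{0,\dots,q-1\}$ and $\bar x=q-1-x$. Logarithms, entropies and rates are taken to the base $q$ unless another base is shown. Signs $\sigma\in\{-1,+1\}$ are also written as $-$ and $+$.

\begin{Definition}[Channels]
The channel $\Gamma_\sigma$ maps $x\in\Q$ to $x$ or, if $x+\sigma\in\Q$, to $x+\sigma$. The second event is an error of sign $\sigma$. The unidirectional channel $\Gamma_U$ acts during a whole block as $\Gamma_-$ or as $\Gamma_+$. Neither the sender nor the receiver is told which.
\end{Definition}

Thus $\Gamma_-$ is the generalized Z-channel of~\cite{DLM}. The reflection $x\mapsto\bar x$ exchanges $\Gamma_-$ and $\Gamma_+$.

\begin{Definition}[$k$-time feedback]
An algorithm with $k$-time feedback transmits a block of length $n$ in $k+1$ stages, which may be empty. The word sent in a stage, including its length, is a function of the message and of the symbols received in the earlier stages. The algorithm is successful against $t$ errors if the received block determines the message whenever at most $t$ errors occur. Here $t\geq0$ need not be an integer.

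Let $M_k(\Gamma,n,t)$ be the largest number of messages of a successful algorithm for $\Gamma$, and let
\[
C^{(k)}(\Gamma,\tau)=\limsup_{n\to\infty}\frac1n\log M_k(\Gamma,n,\tau n).
\]
The function $C^f(\Gamma,\tau)$ is defined in the same way with feedback after every symbol.
\end{Definition}

Our upper bounds allow the sender to choose the feedback instants adaptively, as in this definition. Our algorithms fix them in advance.

For a distribution $P$ on $\Q$ and $d\geq0$ let
\[
R_\sigma(P,d)=\min\{I(X;Y):\Pr(X\neq Y)\leq d\},
\]
where $X$ has distribution $P$ and $Y\in\{X,X+\sigma\}\cap\Q$. This is a rate distortion function. It is continuous in $(P,d)$, convex and non-increasing in $d$, and $R_\sigma(P,0)=H(P)$, see~\cite{CK}. We put
\[
C(d)=\max_P R_-(P,d)=\max_P R_+(P,d).
\]
For a stage of length $l$ with at most $d$ errors we use the scaled functions
\[
R_\sigma[P;l,d]=l\,R_\sigma(P,d/l),\qquad C[l,d]=l\,C(d/l),
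\]
both of which are $0$ for $l=0$.

\begin{Definition}[Plan]\label{def:plan}
A $k$-plan consists of distributions $P_1,\dots,P_k$ on $\Q$ and numbers $\alpha_1,\dots,\alpha_k\geq0$ with sum $1$. We write $\beta_j=\alpha_1+\dots+\alpha_j$ and
\begin{equation}\label{eq:V}
V_{j,\sigma}(\tau)=\sum_{i<j}\alpha_iH(P_i)+\min_{0\leq d\leq\tau}\Big(R_\sigma[P_j;\alpha_j,d]+C[1-\beta_j,\tau-d]\Big).
\end{equation}
Furthermore,
\[
U_k(\tau)=\max_{k\text{-plans}}\ \min_{1\leq j\leq k}\ \min_{\sigma}V_{j,\sigma}(\tau).
\]
\end{Definition}

The maximum exists by compactness. In particular $U_1(\tau)=\max_P\min_\sigma R_\sigma(P,\tau)$. The number $V_{j,\sigma}(\tau)$ will be the rate that survives if the first error occurs in stage $j$ and has sign $\sigma$.

Each $V=V_{j,\sigma}$ is convex on $[0,\infty)$, since the minimum in~\eqref{eq:V} is an infimal convolution of convex functions. Also $V(0)\leq1$. Hence for $0<\varepsilon<1$
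\begin{equation}\label{eq:scale}
V(\tau)\leq\varepsilon V(0)+(1-\varepsilon)V\Big(\frac{\tau}{1-\varepsilon}\Big)\leq\varepsilon+(1-\varepsilon)V\Big(\frac{\tau}{1-\varepsilon}\Big).
\end{equation}
The same holds for $C$ in place of $V$.

The following lemma collects what we need from the method of types~\cite{CK}. We write $x\to_{\sigma,d}y$ if the word $y$ arises from the word $x$ by at most $d$ errors of sign $\sigma$.

\begin{Lemma}\label{lem:types}
There is a constant $c_q$ such that the following holds for $n\geq2$ and $\Delta=c_q\log n$.
\begin{enumerate}
\item[(a)] Let $x$ be uniformly distributed on the words of length $l\leq n$ and type $P$. For all $y,\sigma,d$ we have $\Pr(x\to_{\sigma,d}y)\leq q^{-R_\sigma[P;l,d]+\Delta}$.
\item[(b)] Let $(x_m)_{m\in S}$ be a finite non-empty family of words of lengths at most $n$. Then some length $l$ and type $P$ occurring in the family have the following property. For all $\sigma$ and $d$ there is a word $y\in\Q^l$ such that $x_m\to_{\sigma,d}y$ for at least $|S|\,q^{-R_\sigma[P;l,d]-\Delta}$ indices $m$.
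\item[(c)] If $l,l'\in[0,n]$ and $|lP(x)-l'P'(x)|\leq1$ for all $x\in\Q$, then $R_\sigma[P;l,d]$ and $R_\sigma[P';l',d]$ differ by at most $\Delta$.
\end{enumerate}
\end{Lemma}
{\bf Proof:} We describe a pair $(X,Y)$ by the numbers $u_x=lP(x)$ and $e_x=l\Pr(X=x,Y=x+\sigma)$. The constraints are $0\leq e_x\leq u_x$, $\sum_x e_x\leq d$, and $e_x=0$ if $x+\sigma\notin\Q$. The quantity $lI(X;Y)$ is a sum of $O(q)$ terms $\pm w\log w$, where each $w\in[0,n]$ is a fixed linear form in these numbers. It therefore changes by $O(\log n)$ if each of the numbers changes by at most $1$. Replacing $e_x$ by $\min(e_x,l'P'(x))$ proves (c).

There are at most $(n+1)^{q^2}$ joint types. For a fixed $y$, each of them is realized by at most $q^{lH(X|Y)}$ words $x$. There are at least $(n+1)^{-q}q^{lH(P)}$ words of type $P$. This proves (a).

For (b) we keep only the words with the most frequent pair $(l,P)$, which loses a factor of at most $(n+1)^q$. We take a pair $(X,Y)$ attaining $R_\sigma[P;l,d]$ and round the $e_x$ down to obtain a joint type. Every remaining $x_m$ has this joint type with at least $(n+1)^{-q^2}q^{lH(Y|X)}$ words $y$. All these words lie in one type class of size at most $q^{lH(Y)}$. Averaging over this class gives the claim. \qed

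\section{The rate function of the generalized Z-channel}

In this section we compute $C$, which is our reference value, and show that the two signs call for different input distributions.

For $0<s\leq1$ let
\begin{equation}\label{eq:g}
\begin{split}
g_\sigma(P,s)&=\min\big(I(X;Y)-\Pr(X\neq Y)\log s\big)\\
&=\min_v\Big(-\sum_xP(x)\log(v_x+sv_{x+\sigma})\Big).
\end{split}
\end{equation}
The first minimum is over all pairs with $X\sim P$ and $Y\in\{X,X+\sigma\}\cap\Q$. The second is over all distributions $v$ on $\Q$, with $v_{-1}=v_q=0$. This standard identity follows by writing $I(X;Y)=\min_v\sum_xP(x)D(P_{Y|X=x}\|v)$ and minimizing over $P_{Y|X}$ first. Since $R_\sigma(P,\cdot)$ has a supporting line of non-positive slope at every $d>0$,
\begin{equation}\label{eq:dual}
R_\sigma(P,d)=\max_{0<s\leq1}\big(g_\sigma(P,s)+d\log s\big).
\end{equation}
For $d=0$ this holds with a supremum. We put
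\[
a_x=\sum_{i=0}^x(-s)^i,\qquad F(s)=\sum_{x\in\Q}a_x=\frac{q+(q+1)s+(-s)^{q+1}}{(1+s)^2}.
\]
Then $1-s\leq a_x\leq1$ and, with $a_{-1}=0$, we have $a_x+sa_{x-1}=1$. Hence every real vector $v$ with $v_{-1}=0$ satisfies
\begin{equation}\label{eq:sum}
\sum_{x\in\Q}a_{\bar x}(v_x+sv_{x-1})=\sum_{x\in\Q}v_x.
\end{equation}

\begin{Lemma}\label{lem:g}
For $0<s\leq1$ we have $g_-(P,s)\leq\log F(s)$. For $s<1$, equality holds if and only if $P(x)=a_{\bar x}/F(s)$ for all $x$, and every $P$ satisfies
\begin{equation}\label{eq:slb}
g_-(P,s)\geq H(P)+\sum_xP(x)\log a_{\bar x}.
\end{equation}
\end{Lemma}
{\bf Proof:} The choice $v_x=a_x/F(s)$ in~\eqref{eq:g} gives the upper bound. Let $s<1$. For every distribution $v$, the numbers $w_x=a_{\bar x}(v_x+sv_{x-1})$ form a distribution by~\eqref{eq:sum}. Thus $-\sum_xP(x)\log w_x\geq H(P)$, which gives~\eqref{eq:slb}. For $P(x)=a_{\bar x}/F(s)$ the right side of~\eqref{eq:slb} equals $\log F(s)$.

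Conversely, let $g_-(P,s)=\log F(s)$. Then the interior point $v_x=a_x/F(s)$ of the simplex is a minimizer in~\eqref{eq:g}, so all partial derivatives there are equal. This says that $P(x)+sP(x+1)$ does not depend on $x\in\Q$, where $P(q)=0$. Going down from $x=q-1$ we find that $P(x)$ is proportional to $a_{\bar x}$. \qed

From~\eqref{eq:dual} and Lemma~\ref{lem:g} we obtain
\begin{equation}\label{eq:C}
C(\tau)=\sup_{0<s\leq1}\log\big(s^\tau F(s)\big).
\end{equation}
(For $q=2$ this expression is the lower bound of~\cite{DLMP}.) We have $C(0)=1$ and $C(\tau)\geq\log F(1)=\log\lceil q/2\rceil$, which is the zero error capacity found in~\cite{DLM}. Equality holds for $\tau=1$, because the channel can lower all odd symbols. We define
\[
\tau_q=\min\{\tau:C(\tau)=\log\lceil q/2\rceil\}\in(0,1].
\]

\begin{Property}\label{prop:s}
For $0<\tau<\tau_q$ the supremum in~\eqref{eq:C} is attained at a unique point $s_\tau$, and $s_\tau<1$. If also $\tau\leq2/9$, then $s_\tau\leq1/2$. The function $C$ is analytic on $(0,\tau_q)$. Moreover, $\tau_q=1$ for even $q$, and $\tau_3\leq2/9$.
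\end{Property}
{\bf Proof:} Let $0<\tau<1$. The derivative of $\ln(s^\tau F(s))$ equals $p(s)/(s(1+s)^3F(s))$, where
\begin{align*}
p(s)={}&\tau q+\big((2q+1)\tau-(q-1)\big)s-(q+1)(1-\tau)s^2\\
&+(-1)^{q+1}\big((q+1+\tau)s^{q+1}+(q-1+\tau)s^{q+2}\big).
\end{align*}
By Descartes' rule of signs, $p$ has at most two positive roots, counted with multiplicity. For $\tau<\tau_q$ the supremum is attained in $(0,1)$ and not at $1$. At a maximizer, $p$ changes from positive to negative. Since $p(0)>0$, this point is the smallest positive root, and the root is simple. This gives uniqueness, and the implicit function theorem gives analyticity.

For $\tau\leq2/9$ we have
\begin{align*}
4p(1/2)&\leq(9q+3)\tau-(3q-1)+2^{-q}(3q+1+3\tau)\\
&\leq\tfrac53-q+2^{-q}\big(3q+\tfrac53\big)\leq0,
\end{align*}
so the smallest positive root is at most $1/2$. For even $q$ we have $p(1)=4q(\tau-1)<0$, so $s=1$ is not a maximizer for any $\tau<1$. For $q=3$ and $\tau=2/9$ the positive roots are $1/2$ and $3/5$, and $2^{-2/9}F(1/2)<2=F(1)$. Hence $\tau_3\leq2/9$. \qed

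\section{Upper bounds on the capacity error functions}

We use the following observation repeatedly. Suppose that the messages of a set $S$ have the same stage lengths in the first stages of a successful algorithm against $t$ errors, and can all produce the same output there. If this output needs at most $d\leq t$ errors of sign $\sigma$, then the remaining stages form a successful algorithm for $S$ on $\Gamma_\sigma$ against $t-d$ errors. If it needs no errors, they form a successful algorithm for $S$ on the original channel against $t$ errors.

In this section $\Delta$ is as in Lemma~\ref{lem:types}, and all lengths are at most $n$.

\begin{Lemma}\label{lem:known}
For $k\geq0$ we have $\log M_k(\Gamma_\sigma,l,t)\leq C[l,t]+(k+1)\Delta$.
\end{Lemma}
{\bf Proof:} Let $l>0$. In each stage we apply Lemma~\ref{lem:types}(b) to the words of the remaining messages. If it selects the length $l_i$, we take $d=l_it/l$ and keep the messages that can produce $y$. The logarithm of their number drops by at most $l_iC(t/l)+\Delta$. At most $t$ errors are used in total, so only one message remains at the end. \qed

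The next lemma shows that the last two stages together carry no more information than a single stage of a plan. It rests on a symmetry that is classical for binary asymmetric codes~\cite{K81}.

\begin{Lemma}\label{lem:last}
For $l>0$ we have $\log M_1(\Gamma_U,l,t)\leq l\,U_1(t/l)+2\Delta$.
\end{Lemma}
{\bf Proof:} Consider two words $x,x'$ of the same length. They have a common output on $\Gamma_-$ with at most $d$ errors each if and only if $|x_i-x_i'|\leq1$ for all $i$ and both sets $\{i:x_i>x_i'\}$ and $\{i:x_i<x_i'\}$ have at most $d$ elements. The componentwise minimum is then such an output. The same criterion holds for $\Gamma_+$, with the componentwise maximum. Hence a code without feedback that corrects $d$ errors of one sign also corrects $d$ errors of the other sign.

Put $\tau=t/l$. Lemma~\ref{lem:types}(b), applied to the first stage, selects a pair $(l_1,P)$. We choose $\sigma$ with $R_\sigma(P,\tau)\leq U_1(\tau)$ and take $d=\tau l_1$. We obtain a set $S$ of messages with a common output and
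\[
\log|S|\geq\log M_1(\Gamma_U,l,t)-l_1U_1(\tau)-\Delta.
\]
Their words in the second stage have length $l_2=l-l_1$ and correct $\tau l_2$ errors of sign $\sigma$. By the first paragraph they do so for either sign. We apply Lemma~\ref{lem:types}(b) to these words. It selects a type $P'$, and we may now choose a new sign $\sigma'$ with $R_{\sigma'}(P',\tau)\leq U_1(\tau)$. With $d=\tau l_2$ only one message can remain. Therefore $\log|S|\leq l_2U_1(\tau)+\Delta$. \qed

\begin{Theorem}\label{th:upper}
For $k\geq1$, $n\geq2$ and $0\leq\tau\leq1$ we have
\[
\log M_k(\Gamma_U,n,\tau n)\leq nU_k(\tau)+(k+1)\Delta.
\]
\end{Theorem}
{\bf Proof:} Consider a successful algorithm with $M$ messages and put $t=\tau n$. We extract a plan by following an error-free transmission. Let $S_0$ be the set of all messages. For $j=1,\dots,k-1$ we apply Lemma~\ref{lem:types}(b) to the words that the messages of $S_{j-1}$ send in stage $j$ when no error has occurred. It selects a pair $(l_j,P_j)$. The choice $d=0$ gives a set $S_j\subseteq S_{j-1}$ of messages that all send the same word, and
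\begin{equation}\label{eq:Sj}
\log|S_j|\geq\log M-\sum_{i\leq j}l_iH(P_i)-j\Delta.
\end{equation}
Put $n_j=l_1+\dots+l_j$.

The same pair $(l_j,P_j)$ works for every $\sigma$ and every $d\in[0,t]$. We make such a choice in stage $j$ instead and apply Lemma~\ref{lem:known} to the remaining $k+1-j$ stages. This gives
\begin{equation}\label{eq:attack}
\log M\leq\sum_{i<j}l_iH(P_i)+R_\sigma[P_j;l_j,d]+C[n-n_j,t-d]+(k+1)\Delta.
\end{equation}

Finally, put $l_k=n-n_{k-1}$ and $n_k=n$. Let $P_k$ attain $U_1(t/l_k)$, or let it be arbitrary if $l_k=0$. Lemma~\ref{lem:last}, applied to the last two stages, gives $\log|S_{k-1}|\leq R_\sigma[P_k;l_k,t]+2\Delta$ for both signs. By~\eqref{eq:Sj}, inequality~\eqref{eq:attack} thus holds for $j=k$ as well. For the plan with $\alpha_j=l_j/n$ we conclude that $\log M\leq nV_{j,\sigma}(\tau)+(k+1)\Delta$ for all $j$ and $\sigma$. \qed

Lemma~\ref{lem:known} says nothing about complete feedback, since its error term grows with the number of stages. We need a separate argument for this case.

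\begin{Lemma}\label{lem:complete}
For $0\leq\tau\leq1$ we have $C^f(\Gamma_U,\tau)\leq C^f(\Gamma_\sigma,\tau)\leq C(\tau)$.
\end{Lemma}
{\bf Proof:} Only the second inequality for $\tau>0$ needs a proof. Let $0<\tau'<\tau$ and $\nu=\lceil\sqrt n\rceil$. We cut the block into at most $\nu$ segments of length at most $\nu$. Let the message $W$ be uniform on $M$ values. Let $Z_i$ consist of the outputs $Y_1,\dots,Y_i$ and of the numbers of errors in the segments completed by time $i$. Given $Z_{i-1}$, the input $X_i$ has some distribution $P$. We generate $Y_i$ from $X_i$, with fresh randomness, according to a pair attaining $R_\sigma(P,\tau')$. Then $I(W;Y_i|Z_{i-1})\leq C(\tau')$, and the chain rule gives
\[
I(W;Z_n)\leq nC(\tau')+\nu\log(\nu+1).
\]

Given the value of $Z$ at the start of a segment, the expected number of errors in it is at most $\tau'$ times its length. So the total number of errors is at most $\tau'n$ plus a sum of at most $\nu$ martingale differences, each of variance at most $\nu^2$. By Chebyshev's inequality it exceeds $\tau n$ with probability $o(1)$. For a successful algorithm, Fano's inequality now gives $(1-o(1))\log M\leq nC(\tau')+o(n)$. We let $\tau'\to\tau$. \qed

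\section{A matching lower bound}

\begin{Theorem}\label{th:lower}
There is a constant $K$, depending only on $q$, such that for $k\geq1$, $n\geq2$ and $0\leq\tau\leq1$
\begin{align*}
\log M_k(\Gamma_U,n,\tau n)&\geq nU_k(\tau)-Kk\log n,\\
\log M_1(\Gamma_\sigma,n,\tau n)&\geq nC(\tau)-K\log n.
\end{align*}
\end{Theorem}
{\bf Proof:} Put $t=\tau n$, $r=2\lceil\log_2(qn)\rceil$, $N=n-r$ and
\[
M=\big\lfloor q^{\,nU_k(\tau)-r-(2k+3)\Delta}\big\rfloor.
\]
We may assume $N>0$ and $M\geq1$, since otherwise the first claim is trivial. Take an optimal $k$-plan. We list the numbers $N\alpha_jP_j(x)$ stage by stage and round their partial sums down. This gives lengths $l_j$ and types $P_j'$ with
\[
|l_jP_j'(x)-N\alpha_jP_j(x)|\leq1,\qquad|n_j-N\beta_j|\leq1,\qquad n_k=N,
\]
where $n_j=l_1+\dots+l_j$. The feedback is used at the instants $n_1,\dots,n_k$.

Every message is given the following words, all chosen independently and uniformly from their type classes.
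\begin{enumerate}
\item For each $j$, a \emph{planned word} of length $l_j$ and type $P'_j$.
\item For each $j$, each $\sigma$ and each integer $1\leq e\leq t$, a \emph{tail} of length $N-n_j$. Its type $P$ is chosen with $R_\sigma[P;N-n_j,t-e]\geq C[N-n_j,t-e]-\Delta$, which is possible by Lemma~\ref{lem:types}(c).
\end{enumerate}
The sender transmits the planned words until the feedback shows errors. If stage $j$ is the first one with errors, and it contains $e$ errors of sign $\sigma$, he fills the positions $n_j+1,\dots,N$ with the corresponding tail.

The receiver can read $(j,\sigma,e)$ off the output $y\in\Q^N$. Indeed, $j$ is the first stage in which the sum of the received symbols differs from the sum prescribed by $P_j'$, and the difference is $\sigma e$. If there is no such stage, we put $j=k$ and $e=0$, with either sign and an empty tail.

Fix $y$. If $e>t$, no message can produce $y$. Otherwise a message can produce $y$ only if its first $j-1$ planned words agree with $y$, its $j$th planned word leads to the next part of $y$ with $e$ errors of sign $\sigma$, and its tail leads to the rest with at most $t-e$ such errors. We apply Lemma~\ref{lem:types}(a) to these words and undo the rounding with Lemma~\ref{lem:types}(c). The probability of this event is then at most
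\[
q^{-NV_{j,\sigma}(t/N)+(2k+3)\Delta}\leq q^{-nU_k(\tau)+r+(2k+3)\Delta}\leq\frac1M,
\]
where we used~\eqref{eq:scale} with $\varepsilon=r/n$. So the probability that at least $qn$ messages can produce $y$ is at most $\binom{M}{qn}M^{-qn}\leq1/(qn)!<q^{-n}$. Hence there is a choice of the words for which every $y$ can be produced by fewer than $qn$ messages. We fix such a choice.

After the feedback at time $N$, both sides know this list of messages. In the last stage the sender transmits the position of his message in the list as $r/2$ bits. He encodes each bit as one of the pairs $(0,2)$ and $(2,0)$. Errors of a single sign keep the larger symbol of a pair strictly larger, so the receiver recovers every bit. This proves the first claim.

On $\Gamma_\sigma$ the sender begins at once with a tail of length $N$ for $t$ errors, and uses the feedback only at time $N$. The same argument proves the second claim. \qed

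Theorems~\ref{th:upper} and~\ref{th:lower} and Lemma~\ref{lem:complete} determine the capacity error functions.

\begin{Corollary}\label{cor:capacity}
For $q\geq3$, $k\geq1$ and $0\leq\tau\leq1$ we have
\[
C^{(k)}(\Gamma_U,\tau)=U_k(\tau),\qquad C^{(k)}(\Gamma_\sigma,\tau)=C^f(\Gamma_\sigma,\tau)=C(\tau).
\]
\end{Corollary}

\section{Dependence on the number of feedback instants}

For $\tau=0$ no feedback is needed. The same is true for $\tau\geq\tau_q$, because the words of even symbols with a suitable constant sum correct any number of errors on $\Gamma_U$ and have asymptotic rate $\log\lceil q/2\rceil$, see~\cite[Theorem 2]{AAKT}.

We now fix $0<\tau<\tau_q$ and write
\[
s=s_\tau,\qquad\varphi=\log F(s),\qquad L(P)=\varphi-\min_\sigma g_\sigma(P,s).
\]
By~\eqref{eq:C},
\begin{equation}\label{eq:tangent}
C[l,d]\geq l\varphi+d\log s,\quad\text{with equality for }(l,d)=(1,\tau).
\end{equation}
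Compared with this linear function, a stage with distribution $P$ gains $H(P)-\varphi$ per symbol if it is received correctly. It loses up to $L(P)$ per symbol if it contains the first errors.

By Lemma~\ref{lem:g} and reflection, $L(P)\geq0$, and $L(P)=0$ would require $a_x=a_{\bar x}$ for all $x$. This is false, since $a_{q-1}<1=a_0$. By continuity and compactness there is a $\gamma>0$ with $\gamma\leq L(P)\leq1$ for all $P$. We define
\begin{equation}\label{eq:rho}
\rho=\rho(q,\tau)=1+\max_P\frac{H(P)-\varphi}{L(P)}.
\end{equation}
Since $\varphi<1$, the uniform distribution shows that $\rho>1$.

\begin{Theorem}\label{th:gap}
Let $q\geq3$ and $0<\tau<\tau_q$. Then $C^f(\Gamma_U,\tau)=C(\tau)$, and there is a constant $c=c(q,\tau)>0$ such that for all $k\geq1$
\[
\frac{c}{\rho^k}\ \leq\ C^f(\Gamma_U,\tau)-C^{(k)}(\Gamma_U,\tau)\ \leq\ \frac1{\rho^k-1}.
\]
\end{Theorem}
{\bf Proof:} We prove both bounds for $\delta=C(\tau)-U_k(\tau)$. The upper bound, together with Corollary~\ref{cor:capacity} and Lemma~\ref{lem:complete}, then gives $C^f(\Gamma_U,\tau)=C(\tau)$.

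\emph{Upper bound on $\delta$.} Let $P$ attain the maximum in~\eqref{eq:rho}. We take the plan
\[
P_j=P,\qquad\alpha_j=\frac{(\rho-1)\rho^{j-1}}{\rho^k-1}.
\]
It satisfies $(\rho-1)\beta_{j-1}=\alpha_j-\alpha_1$. By~\eqref{eq:dual} and~\eqref{eq:tangent},
\[
V_{j,\sigma}(\tau)\geq C(\tau)+\beta_{j-1}(H(P)-\varphi)-\alpha_jL(P)=C(\tau)-\alpha_1L(P).
\]
Hence $\delta\leq\alpha_1L(P)=(H(P)-\varphi)/(\rho^k-1)\leq1/(\rho^k-1)$.

\emph{Lower bound on $\delta$.} The constants $K_1,K_2$ below depend only on $q$ and $\tau$. We first note that $A=C(\tau)-U_1(\tau)$ is positive. Indeed, let $R_\sigma(P,\tau)=C(\tau)$. By Lemma~\ref{lem:g} and Property~\ref{prop:s}, the maximum in~\eqref{eq:dual} is then attained at $s_\tau$, and $g_\sigma(P,s)=\varphi$. This cannot hold for both signs, because $L(P)>0$.

Take an optimal $k$-plan, so that $V_{j,\sigma}(\tau)\geq C(\tau)-\delta$ for all $j$ and $\sigma$. We test this inequality in two ways.

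First we choose $\sigma$ with $R_\sigma(P_j,\tau)\leq U_1(\tau)$, and $d=\alpha_j\tau$. Since $\tau-d\geq(1-\beta_j)\tau$, we get $C(\tau)-\delta\leq\beta_{j-1}+\alpha_jU_1(\tau)+(1-\beta_j)C(\tau)$. Therefore
\begin{equation}\label{eq:crude}
A\alpha_j\leq\delta+\beta_{j-1}.
\end{equation}
In particular $\delta>0$, as otherwise all $\alpha_j$ would vanish by induction.

The second test is sharper for the early stages. By Property~\ref{prop:s} the function $C[l,d]$ is smooth near $(1,\tau)$, and~\eqref{eq:tangent} describes its tangent plane there. So there are $\beta^*\in(0,\tau)$, depending only on $q$ and $\tau$, and $K_1\geq(\beta^*)^{-2}$ such that
\[
C[1-\beta,\tau-d]\leq(1-\beta)\varphi+(\tau-d)\log s+K_1\beta^2\quad\text{for }0\leq d\leq\beta\leq\beta^*.
\]
Let $\beta_j\leq\beta^*$. We choose $\sigma$ with $g_\sigma(P_j,s)=\varphi-L(P_j)$, a pair $(X,Y)$ attaining this value in~\eqref{eq:g}, and $d=\alpha_j\Pr(X\neq Y)$. Then $d\leq\beta_j$ and $R_\sigma[P_j;\alpha_j,d]\leq\alpha_j(\varphi-L(P_j))+d\log s$. Inserting both estimates in~\eqref{eq:V} gives
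\[
\alpha_jL(P_j)\leq\delta+\sum_{i<j}\alpha_i(H(P_i)-\varphi)+K_1\beta_j^2.
\]
We put
\[
u_j=\frac{\delta}{\rho-1}+\sum_{i\leq j}\alpha_iL(P_i).
\]
Since $H(P_i)-\varphi\leq(\rho-1)L(P_i)$, we obtain
\begin{equation}\label{eq:rec}
u_j\leq\rho u_{j-1}+K_1\beta_j^2.
\end{equation}
This also holds if $\beta_j>\beta^*$, because then $u_j-u_{j-1}\leq1\leq K_1\beta_j^2$.

By~\eqref{eq:crude} we have $\beta_j\leq(1+1/A)(\delta+\beta_{j-1})$. Moreover $\delta\leq(\rho-1)u_{j-1}$ and $\beta_{j-1}\leq u_{j-1}/\gamma$. Thus~\eqref{eq:rec} yields $u_j\leq\rho u_{j-1}(1+K_2u_{j-1})$, and therefore
\[
\frac1{u_{j-1}}\leq\frac{\rho}{u_j}+K_2.
\]
We iterate this inequality and use $u_k\geq\gamma$. The result is
\[
\frac{\rho-1}{\delta}=\frac1{u_0}\leq\rho^k\Big(\frac1\gamma+\frac{K_2}{\rho-1}\Big),
\]
which is the lower bound. \qed

\begin{Theorem}\label{th:strict}
Let $q\geq3$ and $0<\tau<\tau_q$. Then $C^{(k)}(\Gamma_U,\tau)<C^{(k+1)}(\Gamma_U,\tau)$ for all $k\geq1$.
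\end{Theorem}
{\bf Proof:} Take an optimal $k$-plan. We multiply its lengths by $1-\varepsilon$ and put a stage of length $\varepsilon$ with the uniform distribution in front. We show that all terms~\eqref{eq:V} of the new plan exceed $U_k(\tau)$.

The two terms of the new first stage are at least $C[1-\varepsilon,\tau]$. By Theorem~\ref{th:gap} this exceeds $U_k(\tau)$ for small $\varepsilon>0$.

Every other term is the right side of~\eqref{eq:scale} for some $V=V_{j,\sigma}$ of the old plan, so it is at least $U_k(\tau)$. Suppose that it equals $U_k(\tau)$. Then equality holds throughout~\eqref{eq:scale}. Hence $V(0)=1$, $V(\tau)=U_k(\tau)<1$, and $V$ is affine on $[0,\tau]$. As $V$ is not constant, $\beta_{j-1}<1$. Dividing the errors in~\eqref{eq:V} in proportion to the lengths gives
\[
V(z)\leq\beta_{j-1}+C[1-\beta_{j-1},z]\quad\text{for }z\geq0.
\]
From $F(s')\leq q-s'$ for $0<s'\leq1$ and~\eqref{eq:C} we get $C(z)\leq1+z\log(qz)$. So $(V(z)-1)/z\to-\infty$ as $z\to0$. This is impossible for an affine function with $V(0)=1$. \qed

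The bounds of Theorems~\ref{th:upper} and~\ref{th:lower} are uniform in $k$, so we can let $k$ grow with $n$.

\begin{Corollary}\label{cor:log}
Fix $q\geq3$, $0<\tau<\tau_q$ and $0<\eta<1$. As $n\to\infty$, the least $k\geq1$ with $\log M_k(\Gamma,n,\tau n)\geq nC(\tau)-n^\eta$ is $(1-\eta)\log_\rho n+O(1)$ for $\Gamma=\Gamma_U$, and it is $1$ for $\Gamma=\Gamma_\sigma$.
\end{Corollary}
{\bf Proof:} For $k=O(\log n)$, Theorems~\ref{th:upper}, \ref{th:lower} and~\ref{th:gap} give $nC(\tau)-\log M_k(\Gamma_U,n,\tau n)=\Theta(n\rho^{-k})+O(\log^2n)$. The claim for $\Gamma_\sigma$ is contained in Theorem~\ref{th:lower}. \qed

Next we evaluate~\eqref{eq:rho}. Put $b_x=\sqrt{a_xa_{\bar x}}$.

\begin{Property}\label{prop:rho}
Let $0<\tau<\tau_q$ and $s=s_\tau\leq1/2$. The last condition holds whenever $\tau\leq2/9$, and so always for $q=3$. Then $\rho=1/(1-\theta)$, where $\theta\in(0,1)$ is the unique solution of
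\[
\sum_{x\in\Q}b_x^\theta=F(s).
\]
\end{Property}
{\bf Proof:} The left side decreases strictly in $\theta$. It equals $q>F(s)$ at $\theta=0$, and it is smaller than $F(s)$ at $\theta=1$ by the inequality of the arithmetic and geometric means. So $\theta$ exists and is unique.

Put $P^*(x)=b_x^\theta/F(s)$ and $z_x=P^*(x)/a_{\bar x}=a_x^{\theta/2}a_{\bar x}^{\theta/2-1}/F(s)$. All $a_x$ lie in $[1-s,1]$, so $z_x\geq(1-s)z_{x-1}\geq sz_{x-1}$ for $x\geq1$. The recursion $v_x=z_x-sv_{x-1}$ with $v_{-1}=0$ therefore gives $0\leq v_x\leq z_x$. By~\eqref{eq:sum}, $v$ is a distribution. We insert $v$ in~\eqref{eq:g} for $\sigma=-$ and its reflection for $\sigma=+$, and take the average. For every $P$ this gives
\[
\varphi-L(P)\leq\sum_xP(x)\big(\log b_x-\log P^*(x)\big).
\]
Since $H(P)\leq-\sum_xP(x)\log P^*(x)$, we obtain
\[
(1-\theta)H(P)+\theta(\varphi-L(P))\leq\sum_xP(x)\big(\theta\log b_x-\log P^*(x)\big)=\varphi.
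\]
For $P=P^*$ equality holds by~\eqref{eq:slb} and the symmetry of $P^*$. So the maximum in~\eqref{eq:rho} is $\theta/(1-\theta)$. \qed

We close with two cases in which the capacity with one use of feedback has a simple form.

\begin{Corollary}\label{cor:even}
For even $q\geq4$ and $1/2\leq\tau<1$ we have
\[
C^{(0)}(\Gamma_U,\tau)=C^{(1)}(\Gamma_U,\tau)=\log\frac q2<C^{(2)}(\Gamma_U,\tau).
\]
\end{Corollary}
{\bf Proof:} Under any $P$, the odd symbols or the even symbols have probability at most $1/2$. In the first case $\Gamma_-$ can lower all odd symbols, and in the second case $\Gamma_+$ can raise all even symbols. The output then takes at most $q/2$ values, so $U_1(\tau)\leq\log(q/2)$. This rate is achieved without feedback, as noted at the beginning of the section. The strict inequality follows from Theorem~\ref{th:strict}, since $\tau_q=1$. \qed

\begin{Corollary}\label{cor:ternary}
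For $q=3$ and $0<\tau\leq1$ we have
\begin{align*}
C^{(1)}(\Gamma_U,\tau)&=\max_{0<s\leq1}\log\Big(s^\tau\big(1-s+2\sqrt{1-s+s^2}\big)\Big),\\
C^{(1)}(\Gamma_\sigma,\tau)&=\max_{0<s\leq1}\log\big(s^\tau(3-2s+s^2)\big).
\end{align*}
\end{Corollary}
{\bf Proof:} The second formula is~\eqref{eq:C}. For the first, let $s$ be arbitrary and put $b=\sqrt{1-s+s^2}\in[s,1]$ and $G=1-s+2b=\sum_xb_x$. For $s<1$, the symmetric distribution $P(x)=b_x/G$ satisfies $g_\pm(P,s)\geq\log G$ by~\eqref{eq:slb}. With~\eqref{eq:dual} and continuity in $s$ this gives the lower bound.

For the upper bound we may assume $P(0)\geq P(2)$, by reflection. The vector $v=(1/b,\ 1-s/b,\ b-s+s^2/b)/G$ is a distribution. Inserting it in~\eqref{eq:g} gives $g_-(P,s)\leq\log G+(P(0)-P(2))\log b\leq\log G$ for all $s$. The claim follows from~\eqref{eq:dual}. \qed

\begin{Remark}
Numerically, $\tau_3\approx0.183$. For $q=3$ and $\tau=6/41$ we have $s_\tau=1/4$. The capacity of $\Gamma_U$ is then about $0.6685$ with one use of feedback and about $0.6719$ with complete feedback, and $\rho\approx41.5$. The bounds of~\cite{DLM} for complete feedback are about $0.631$ and $0.854$ at this point.
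\end{Remark}

\section{Conclusion}

For $q\geq3$ we have determined the capacity error function of the unidirectional channel for every positive number of feedback instants. For $0<\tau<\tau_q$ these capacities form an infinite strictly increasing sequence, although each component of the channel needs feedback only once. The sender can approach the limit with stages that grow geometrically. What he gains in the stages without errors pays for the next stage, in which he still has to be prepared for both signs.

Two cases are not covered. We do not determine the capacity error function without feedback in general. We also do not treat $q=2$, where the last stage of our algorithm is not available because the zero error capacity vanishes. It would also be interesting to know whether $\rho^k(C(\tau)-U_k(\tau))$ converges as $k\to\infty$.

\begin{thebibliography}{99}

\bibitem{A73} R.~Ahlswede, Channels with arbitrarily varying channel probability functions in the presence of noiseless feedback, Z. Wahrscheinlichkeitstheorie verw. Gebiete 25 (1973) 239--252.

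\bibitem{AAKT} R.~Ahlswede, H.~Aydinian, L.~H. Khachatrian, L.~M. G.~M. Tolhuizen, On $q$-ary codes correcting all unidirectional errors of a limited magnitude, arXiv:cs/0607132.

\bibitem{B05} L.~A. Bassalygo, Nonbinary error-correcting codes with one-time error-free feedback, Probl. Inf. Transm. 41 (2005) 125--129.

\bibitem{CK} I.~Csisz\'ar, J.~K\"orner, Information Theory: Coding Theorems for Discrete Memoryless Systems, 2nd ed., Cambridge University Press, 2011.

\bibitem{DL} C.~Deppe, V.~Lebedev, Algorithms for $q$-ary error-correcting codes with limited magnitude and feedback, arXiv:2010.14257.

\bibitem{DLM} C.~Deppe, V.~Lebedev, G.~Maringer, Bounds for the capacity error function for unidirectional channels with noiseless feedback, arXiv:2001.09030.

\bibitem{DLMP} C.~Deppe, V.~Lebedev, G.~Maringer, N.~Polyanskii, Coding with noiseless feedback over the Z-channel, arXiv:2007.04026.

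\bibitem{DS05} I.~Dumitriu, J.~Spencer, The two-batch liar game over an arbitrary channel, SIAM J. Discrete Math. 19 (2005) 1056--1064.

\bibitem{EN09} R.~B. Ellis, K.~L. Nyman, Two-batch liar games on a general bounded channel, arXiv:0903.4866.

\bibitem{GGZ} M.~Gupta, V.~Guruswami, R.~Y. Zhang, Binary error-correcting codes with minimal noiseless feedback, arXiv:2212.05673.

\bibitem{K81} T.~Kl{\o}ve, Error correcting codes for the asymmetric channel, Technical report, University of Bergen, 1981.

\bibitem{LLP} A.~Lebedev, V.~Lebedev, N.~Polyanskii, Two-stage coding over the Z-channel, arXiv:2010.16362.

\bibitem{PRCS} V.~Perchet, P.~Rigollet, S.~Chassang, E.~Snowberg, Batched bandit problems, Ann. Statist. 44 (2016) 660--681.

\bibitem{SG12} A.~D. Sarwate, M.~Gastpar, List-decoding for the arbitrarily varying channel under state constraints, IEEE Trans. Inf. Theory 58 (2012) 1372--1384.

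\bibitem{S56} C.~E. Shannon, The zero error capacity of a noisy channel, IRE Trans. Inf. Theory 2 (1956) 8--19.

\bibitem{SP09} B.~Shrader, H.~Permuter, Feedback capacity of the compound channel, arXiv:0711.0705.

\end{thebibliography}
\end{document}
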